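# Distributed Detection in Tree Networks with Byzantines: Suboptimality of Identical Thresholds and the Optimal Error Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Neyman–Pearson detection in regular tree networks in which each Byzantine passes all the bits it handles through one binary channel, which it may choose at random. Kailkhura, Brahma, Dulek, Han and Varshney conjectured that identical local thresholds are asymptotically optimal in tree networks. We disprove the conjecture and determine how much can be gained. The Byzantines are placed at random without overlap, and either the last degree of the tree grows, or its depth grows while the Byzantines stay in fixed top levels. In both limits, the miss exponent per node of identical thresholds tends to zero. The optimal exponent tends to $(1-t)\Gamma(q)$. Here $t\in(0,1)$ is the probability that a leaf has a Byzantine ancestor, $q$ is the probability that a leaf without one is Byzantine, and $\Gamma$ is a single-letter minimax divergence that is positive exactly when $q<1/2$. The number of thresholds needed is two for $q=0$ and three for $0<q<1/2$. With secret thresholds, the same exponent is attained against colluding relays that know the hypothesis and alter bits arbitrarily. The conjecture also fails when the number of Byzantine relays is fixed and the leaves are honest.

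## I. Introduction

In distributed detection, many nodes quantize their observations and a fusion center (FC) decides between two hypotheses. For parallel networks with conditionally i.i.d. observations, Tsitsiklis [2] showed that the error exponent is not reduced if all nodes use the same quantizer. The design of a large one-bit network then comes down to the choice of one threshold.

In a tree network the bits reach the FC through relays, and a Byzantine relay can falsify everything that comes from its subtree. Kailkhura et al. [1] analyzed this problem for an FC that knows the origin of each bit. In a footnote to their Section V, they conjectured that identical thresholds remain asymptotically optimal. We show that identical thresholds can lose an unbounded factor in the exponent, and we find the best design.

### A. Related Work

The optimality of identical quantizers has been studied for trees without adversaries in [3], and was recently revisited for parallel networks in [4]. Marano, Matta and Tong [5] found optimal Byzantine attacks on parallel networks. They also observed that the exponent saturates when each Byzantine controls a growing block of reports. Our Lemma 1 is the tree version of that observation. Trees with Byzantines were studied in [6] for unlabeled bits and in [1] for labeled bits. Both papers measure performance through the marginal laws of single bits. By that measure, a level becomes useless once half of its bits meet a Byzantine.

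Non-identical quantizers have been used against data falsification in localization [7] and estimation [8]. The closest scheme is that of Quan et al. [9], whose reference sensors have extreme thresholds that let the FC estimate the attack parameters in a parallel network. The idea of reference nodes is theirs. We show that such nodes are part of an optimal design for trees, find their optimal proportions, and prove a matching converse.

Minimax divergences also govern adversarial tests between sources [10] and between channels [11]. The weights of our fusion rule come from the first-order optimality argument used in [10] and for reverse information projections [12].

### B. Main Contributions

The first four results concern the random placement and the two limits defined in Section II.

- The exponent per node of identical thresholds tends to zero, already under the attacks allowed in [1].
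- We find the limit of the optimal exponent for every class of one-bit local rules, when Byzantines may choose their flipping probabilities at random.
- For likelihood ratio tests, we find an optimal design and the exact number of thresholds it needs. If $\alpha_k$ is the expected Byzantine fraction at level $k$, the limit is positive exactly when $\alpha_1+\dots+\alpha_{K-1}+2\alpha_K<1$.
- With secret thresholds, the same limit holds against arbitrary Byzantine relays.
- With a fixed number of Byzantine relays and honest leaves, two thresholds are optimal and one is not.

Section II describes the model. Section III constructs the attacks, and Section IV gives the matching designs. Section V treats arbitrary relays and fixed attack configurations. Section VI concludes.

## II. System Model

The network is a regular tree rooted at the FC, with $K\ge2$ levels. Level $k$ has $N_k=a_1\cdots a_k$ nodes, where every $a_k\ge2$, and $N=\sum_kN_k$. Nodes at level $K$ are *leaves*, and the others are *relays*. A *branch* is the subtree of a node at level 1. Logarithms are natural, and $d(p\|w)$ is the Kullback–Leibler divergence (KLD) between $\mathrm{Ber}(p)$ and $\mathrm{Ber}(w)$.

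### A. Operation of the Nodes

Under hypothesis $H_h$, the observations are i.i.d. with law $P_h$. We assume that $P_0\neq P_1$ are mutually absolutely continuous and that $D(P_0\|P_1)<\infty$. Each node makes a one-bit decision and sends it to its parent, together with the labeled bits of its descendants.

We identify a local rule with its operating point $(x,y)=(P_{fa},P_d)$. Let $\mathcal S$ be the set of operating points of all randomized one-bit rules. Let $\mathcal R\subset\mathcal S$ be that of the likelihood ratio tests (LRTs), which send 1 when $dP_1/dP_0$ exceeds a threshold $\lambda\in[0,\infty]$. Any randomization at ties counts as part of the threshold.

The set $\mathcal R$ is the graph of a continuous, strictly increasing function from $(0,0)$ to $(1,1)$, and $x<y$ away from these endpoints. The endpoints correspond to $\lambda=\infty$ and $\lambda=0$. A node that uses one of them sends a constant bit, and we call it a *reference node*. Put
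$$D_{\max}=\sup_{\mathcal S}d(x\|y)=\sup_{\mathcal R}d(x\|y)<\infty .$$
A *design* assigns a rule to each node, in the same way in every branch.

### B. Byzantine Attack Model

We identify a binary channel with the affine map
$$W(p)=(1-p)W(0)+pW(1),\qquad (W(0),W(1))\in[0,1]^2,$$
so that the channel turns $\mathrm{Ber}(p)$ into $\mathrm{Ber}(W(p))$. Its flipping probabilities are $W(0)$ and $1-W(1)$.

An *attack* specifies a finitely supported distribution over channels for each level. Each Byzantine independently draws one channel from the distribution of its level. It applies this channel independently to its own bit and to every bit it forwards. The attack is *pure* if all the distributions are point masses. The attacks in [1] are the pure ones.

As in [1], no path contains two Byzantines. Going down the tree, a node at level $k$ with no Byzantine ancestor is independently made Byzantine with probability
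$$q_k=\frac{\alpha_k}{1-\alpha_1-\dots-\alpha_{k-1}} .$$
Thus each node at level $k$ is Byzantine with probability $\alpha_k$. This placement gives exactly the single-bit laws and the i.i.d. branches used in the analysis of [1]. Fixed numbers of Byzantines are treated in Section V-B.

A node is *covered* if it is a Byzantine relay or a descendant of one. Write
$$t=\alpha_1+\dots+\alpha_{K-1},\qquad q=q_K=\frac{\alpha_K}{1-t},$$
and assume $0<t<1$. Let $J$ be the deepest relay level with $\alpha_J>0$, and let $M=N_J$. We consider two limits.

- **Wide trees.** $K$ and all $\alpha_k$ are fixed, and $a_K\to\infty$. A *cluster* is the set of leaves below a node at level $J$.
- **Deep trees.** $J$ and $\alpha_1,\dots,\alpha_J$ are fixed, no Byzantine lies below level $J$ (so $q=0$), and $K\to\infty$. A *cluster* is the set of all proper descendants of a node at level $J$.

In both cases there are $M$ clusters of a common size $n\to\infty$. Each cluster is entirely covered with probability $t$, and is otherwise entirely uncovered. The fraction of nodes outside the clusters, $\eta=1-nM/N$, is below $1/2$ and tends to zero. Also $M\le\eta N$.

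### C. Hypothesis Testing at the Fusion Center

Let $Q_h$ be the joint law of the $N$ received bits under $H_h$, and let $D=D(Q_0\|Q_1)$. The branches are i.i.d., so $D/N$ does not depend on $N_1$. By Stein's lemma [13], it equals the limit of $-N^{-1}\log P_M$ as $N_1\to\infty$, where $P_M$ is the least miss probability at a fixed false alarm probability $P_F\in(0,1)$. For a nonempty class of rules $\mathcal A\subseteq\mathcal S$, define
$$D^*_{\mathcal A}=\sup_{\text{designs with rules in }\mathcal A}\ \ \inf_{\text{attacks}}D .$$

Proposition 1 of [1] evaluates $D$ as the sum of the KLDs of the individual bits. That step requires the bits of a branch to be independent, but they are coupled through the unknown status of their common ancestors. We therefore work with the joint law.

Put $\bar q=\min(q,1/2)$ and $\bar x=\bar q+(1-2\bar q)x$. Our results are expressed through
$$\Gamma_{\mathcal A}(q)=\min_W\ \sup_{(x,y)\in\mathcal A}d\big(\bar x\,\|\,W(y)\big).\tag{1}$$
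The minimum exists by lower semicontinuity. The choice $W\equiv1/2$ shows that $\Gamma_{\mathcal A}(q)\le\log2$, and that $\Gamma_{\mathcal A}(q)=0$ for $q\ge1/2$.

## III. Optimal Byzantine Attack

We begin with identical thresholds.

**Lemma 1.** *Suppose that all nodes use the same rule $(x,y)$, and let $j$ be the first level with $\alpha_j>0$. There is a pure attack for which*
$$D\le N_j\log\frac1{\alpha_j}+D_{\max}\sum_{k<j}N_k .$$
*Hence $D/N\to0$ in both limits, uniformly over the rule.*

*Proof.* Let the Byzantine relays use the constant channel $W\equiv x$, and let the Byzantine leaves keep their bits. Then $Q_0=\mathrm{Ber}(x)^{\otimes N}$. With probability $\alpha_j^{N_j}$, all nodes at level $j$ are Byzantine. Hence $Q_1\ge\alpha_j^{N_j}\tilde Q$, where $\tilde Q$ is the product law with factors $\mathrm{Ber}(y)$ at levels $k<j$ and $\mathrm{Ber}(x)$ elsewhere. Therefore $D\le D(Q_0\|\tilde Q)+N_j\log(1/\alpha_j)$, which gives the bound. The levels $k\le j$ contain at most $\eta N$ nodes. ∎

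For a common rule with $x<y$ and $\sum_k\alpha_k<1/2$, the sum of single-bit KLDs in [1] is of order $N$ under every attack. Lemma 1 shows that this sum can overstate the true exponent by an unbounded factor.

Next, we construct an attack on arbitrary designs. Almost all Byzantine relays send pure noise. A small proportion use a channel that makes data from $H_1$ resemble honest data from $H_0$.

**Lemma 2.** *For every channel $W$ there is an attack, not depending on the design, with the following property. If $d(\bar x_i\|W(y_i))\le s$ for the rule $(x_i,y_i)$ of every cluster node $i$, then*
$$D/N\le(1-t)s+C\eta\log(1/\eta),$$
*where $C$ depends only on $D_{\max}$ and $\alpha_1,\dots,\alpha_J$.*

*Proof.* Let $W^\circ\equiv1/2$ and $W'=(1-\eta)W+\eta W^\circ$. Byzantines at levels $k<J$ use $W^\circ$. Those at level $J$ use $W'$ with probability $\eta$, and $W^\circ$ otherwise. If $q>0$, Byzantine leaves flip their bits with probability $\bar q/q$. Thus an uncovered cluster node delivers a $\mathrm{Ber}(\bar x_i)$ bit under $H_0$.

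Let $\sigma$ denote the set of Byzantine relays together with their channels, and let $\pi(\sigma)$ be its probability. Given $\sigma$, the law $Q_h^\sigma$ of the received bits is a product measure. Form $\sigma'$ from $\sigma$ by making every uncovered node at level $J$ a Byzantine with channel $W'$. Convexity and the inequality $Q_1\ge\pi(\sigma')Q_1^{\sigma'}$ give
$$D\le\sum_\sigma\pi(\sigma)\Big[D(Q_0^\sigma\|Q_1^{\sigma'})+\log\frac1{\pi(\sigma')}\Big].\tag{2}$$

Let $c$ be the least positive number among $q_k$ and $1-q_k$ for $k\le J$. If $\pi(\sigma)>0$, then $\pi(\sigma')$ is a product of at most $\eta N$ factors, each at least $c\eta$. The second term in the bracket is therefore at most $\eta N\log(1/(c\eta))$.

The first term is a sum over nodes, which fall into four classes.

1. A node covered in $\sigma$ through $W^\circ$ contributes $0$.
2. A node covered in $\sigma$ through $W'$ contributes at most $D_{\max}$, by data processing. Each node is in this class with probability at most $\eta$.
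3. A cluster node uncovered in $\sigma$ contributes $d(\bar x_i\|W'(y_i))\le s+\eta\log2$, by convexity. Each cluster node is in this class with probability $1-t$.
4. Any other uncovered node contributes at most $D_{\max}$ if its level is less than $J$, and at most $\log(2/\eta)$ otherwise. There are at most $\eta N$ such nodes.

Substituting in (2),
$$\frac DN\le(1-t)s+\eta\Big(2D_{\max}+\log\frac4{c\eta^2}\Big).$$
Since $\eta<1/2$, the claim follows. ∎

## IV. System Design in the Presence of Byzantines

### A. The Fusion Rule

Let $q<1/2$. A *composition* $\mu$ is a probability distribution on finitely many rules $(x_r,y_r)$, with weights $\mu_r>0$. Define
$$G(\mu)=\min_W\sum_r\mu_r\,d\big(\bar x_r\|W(y_r)\big)\le\log2 .\tag{3}$$
All terms are nonnegative, so two compositions on the same rules satisfy
$$G(\mu')\ge\Big(\min_r\frac{\mu_r'}{\mu_r}\Big)G(\mu).\tag{4}$$

Let $W_\mu$ attain the minimum in (3), and let $w_r=W_\mu(y_r)$. With the convention $0/0=0$, define
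$$e_r(1)=\frac{\bar x_r}{w_r},\qquad e_r(0)=\frac{1-\bar x_r}{1-w_r}.$$
These numbers are finite because $G(\mu)$ is finite.

**Lemma 3.** *(a) For every channel $W$,*
$$\sum_r\mu_r\,\mathbb E_{z\sim\mathrm{Ber}(W(y_r))}\,e_r(z)\le1 .$$
*(b) For every channel $V$ with $V(0)\le q$ and $V(1)\ge1-q$,*
$$\sum_r\mu_r\,\mathbb E_{z\sim\mathrm{Ber}(V(x_r))}\log e_r(z)\ge G(\mu).$$

*Proof.* See the Appendix. ∎

Let $r_i$ be the rule of node $i$, and let $z_i$ be its bit as received. The FC scores each cluster $\mathcal C$ and discards the negative scores:
$$L_{\mathcal C}=\sum_{i\in\mathcal C}\log e_{r_i}(z_i),\qquad T=\sum_{\mathcal C}\max(L_{\mathcal C},0).\tag{5}$$
Below, $\mathbb E_h$ denotes expectation under $H_h$.

**Proposition 1.** *Let $q<1/2$, and suppose that exactly $n\mu_r$ nodes of each cluster use rule $r$. Under every attack,*
$$\mathbb E_1e^T\le2^M,\qquad \mathbb E_0T\ge(1-t)nM\,G(\mu).\tag{6}$$
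*Consequently,*
$$D\ge(1-t)nM\,G(\mu)-M\log2 .\tag{7}$$

*Proof.* Condition on the state $\sigma$ of the relays, as in Lemma 2. The received bits are then independent, and all bits of a cluster have passed through the same channel. For a covered cluster, this is the channel of the covering relay. For an uncovered cluster, it is $V=(1-q)\,\mathrm{id}+q\overline W$, where $\overline W$ is the mean channel of a Byzantine leaf. Note that $V(0)\le q$ and $V(1)\ge1-q$.

For a cluster with channel $W$, the AM–GM inequality and Lemma 3(a) give
$$\mathbb E_1[e^{L_{\mathcal C}}\mid\sigma]=\prod_r\Big(\mathbb E_{z\sim\mathrm{Ber}(W(y_r))}e_r(z)\Big)^{n\mu_r}\le1 .$$
Since $e^T\le\prod_{\mathcal C}(1+e^{L_{\mathcal C}})$, the first inequality in (6) follows.

Next, $T$ is at least the sum of $L_{\mathcal C}$ over the uncovered clusters. By Lemma 3(b), each of these scores has conditional mean at least $nG(\mu)$ under $H_0$. The expected number of uncovered clusters is $(1-t)M$, which gives the second inequality.

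Finally, (7) follows from the Donsker–Varadhan inequality $D\ge\mathbb E_0T-\log\mathbb E_1e^T$. ∎

The FC does not need to know the attack. Suppose it decides $H_0$ when $T\ge\tau=(1-t)nMG(\mu)-M$. Markov's inequality gives $P_M\le2^Me^{-\tau}$. Since $T$ is a sum of $N_1$ independent bounded terms, Chebyshev's inequality gives $P_F\to0$ as $N_1\to\infty$, uniformly over attacks.

### B. The Optimal Error Exponent

**Theorem 1.** *For every nonempty $\mathcal A\subseteq\mathcal S$, in both the wide and the deep limit,*
$$\lim\frac{D^*_{\mathcal A}}N=(1-t)\,\Gamma_{\mathcal A}(q).$$
*Designs with at most three distinct rules come arbitrarily close to this limit.*

*Proof.* For the upper bound, apply Lemma 2 to a minimizer in (1).

For the lower bound, we may assume $\Gamma_{\mathcal A}(q)>0$, so that $q<1/2$. Fix $0<s<\Gamma_{\mathcal A}(q)$. The sets
$$\{W:\ d(\bar x\|W(y))\le s\},\qquad(x,y)\in\mathcal A,$$
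are compact convex subsets of the plane with empty intersection. By Helly's theorem, some three of them, not necessarily distinct, already have empty intersection. Write $d_r(W)=d(\bar x_r\|W(y_r))$ for the corresponding rules.

The convex set $\{u\in\mathbb R^3:\ u\ge(d_r(W))_r\text{ for some }W\}$ is disjoint from $(-\infty,s]^3$. A separating hyperplane gives a probability vector $\mu$ such that $\sum_r\mu_rd_r(W)\ge s$ whenever all three divergences are finite. Discard the rules of weight zero. For any $W$ and $0<\theta<1$, the inequality applies to $(1-\theta)W+\theta/2$, so convexity gives
$$s\le(1-\theta)\sum_r\mu_rd_r(W)+\theta\log2 .$$
Letting $\theta\to0$, we obtain $G(\mu)\ge s$.

Give all clusters the same composition on these rules, with at least $\lfloor n\mu_r\rfloor$ nodes using rule $r$. By (4) and (7), $\liminf D^*_{\mathcal A}/N\ge(1-t)s$. ∎

### C. The Optimal Thresholds

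We now solve (1) for LRTs when $q<1/2$. For $s>0$, let $\phi_s(p)$ be the least $w\in[0,p]$ with $d(p\|w)\le s$. Thus $\phi_s(0)=0$. For $p>0$, we have $0<\phi_s(p)<p$ and $d(p\|\phi_s(p))=s$. Define the channel $W_s$ by
$$W_s(0)=\phi_s(q),\qquad W_s(1)=\phi_s(1-q).$$
Let $d^+(p\|w)$ equal $d(p\|w)$ if $p<w$, and $0$ otherwise.

**Theorem 2.** *Let $0\le q<1/2$.*

*(a) $\Gamma_{\mathcal R}(q)$ is the unique positive root of*
$$s=\max_{(x,y)\in\mathcal R}d^+\big(\bar x\|W_s(y)\big).\tag{8}$$
*If $(x_*,y_*)$ attains the maximum at the root, then $G(\mu^*)=\Gamma_{\mathcal R}(q)$ for the composition $\mu^*$ in (11), which uses only this rule and reference nodes.*

*(b) For $q=0$,*
$$\Gamma_{\mathcal R}(0)=\max_{(x,y)\in\mathcal R,\ 0<x<1}\ \log\Big[y+(1-x)\Big(\frac xy\Big)^{x/(1-x)}\Big].\tag{9}$$
*Two thresholds suffice: a fraction $(e^{-\Gamma_{\mathcal R}(0)}y_*-x_*)/(1-x_*)$ of each cluster always sends 1, and the rest use $(x_*,y_*)$.*

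*(c) For $q>0$, three thresholds are necessary. There is $s_2<\Gamma_{\mathcal R}(q)$ such that every design with at most two thresholds admits an attack with $D/N\le(1-t)s_2+o(1)$.*

*(d) $\Gamma_{\mathcal S}(q)>\Gamma_{\mathcal R}(q)$.*

*Proof.* (a) Let $g(s)$ be the right side of (8). The function $d^+$ is continuous on $[0,1]\times[0,1)$ and nondecreasing in its second argument. Hence $g$ is continuous and nonincreasing. As $s\to0$, $W_s(y)$ tends to $\bar y=q+(1-2q)y$, so $g$ stays bounded away from zero. Thus (8) has a unique positive root $s^*$. Write $W^*=W_{s^*}$. A maximizer satisfies $\bar x_*<W^*(y_*)$, so it is not an endpoint of $\mathcal R$.

We first show that
$$d\big(\bar x\|W^*(y)\big)\le s^*\quad\text{for all }(x,y)\in\mathcal R.\tag{10}$$
If $\bar x<W^*(y)$, this follows from (8). Otherwise $W^*(y)\le\bar x\le\bar y$, and joint convexity gives
$$d(\bar x\|W^*(y))\le d(\bar y\|W^*(y))\le(1-y)\,d(q\|W^*(0))+y\,d(1-q\|W^*(1))\le s^*.$$
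Hence $\Gamma_{\mathcal R}(q)\le s^*$.

For the reverse inequality, index the rules $(0,0)$, $(1,1)$ and $(x_*,y_*)$ by $r=0,1,*$. Omit $r=0$ if $q=0$. Put
$$w_r=W^*(y_r),\qquad\kappa_r=\frac{|\bar x_r-w_r|}{w_r(1-w_r)}>0,$$
and let
$$\mu_0^*=\frac{1-y_*}{Z\kappa_0},\qquad\mu_1^*=\frac{y_*}{Z\kappa_1},\qquad\mu_*^*=\frac1{Z\kappa_*},\tag{11}$$
where $Z$ normalizes the weights in use. Each rule in use has $d(\bar x_r\|w_r)=s^*$.

For a channel $W$, let $\Delta=W-W^*$. The convex function $d(\bar x_r\|\cdot)$ lies above its tangent at $w_r$, so
$$d(\bar x_r\|W(y_r))\ge s^*-\kappa_r\Delta(r)\quad(r=0,1),\qquad d(\bar x_*\|W(y_*))\ge s^*+\kappa_*\Delta(y_*).$$
If $q>0$, the $\mu^*$-average of the right sides is
$$s^*+Z^{-1}\big[\Delta(y_*)-(1-y_*)\Delta(0)-y_*\Delta(1)\big]=s^*,$$
because $\Delta$ is affine. If $q=0$, the average is $s^*+Z^{-1}(1-y_*)\Delta(0)$, which is at least $s^*$ because $W^*(0)=0$. Therefore $s^*\le G(\mu^*)\le\Gamma_{\mathcal R}(q)$.

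(b) Here $W_s(y)=e^{-s}y$. For $0<x<y<1$ and $e^s>y$,
$$d(x\|e^{-s}y)=s+x\log\frac xy+(1-x)\log\frac{1-x}{e^s-y}.$$
This equals $s$ when $e^s$ is the bracket in (9). At that value $xe^s<xy+x(1-x)<y$, so $d^+=d$ and $s>0$. Since $d^+(x\|e^{-s}y)-s$ is strictly decreasing in $s$, the root of (8) is the largest of these values. Finally, (11) gives $\mu_1^*/\mu_*^*=(w_*-x_*)/(1-w_*)$, which yields the stated fraction.

(c) For $q>0$, the channel $W^*$ lies in the interior of $[0,1]^2$. Take two points $(x,y)$ and $(x',y')$ of $\mathcal R$, possibly equal. Since $y$ determines $x$ on $\mathcal R$, there is an affine function $A$ with $A(y)=\bar x$ and $A(y')=\bar x'$. For small $\theta>0$, the map $(1-\theta)W^*+\theta A$ is an interior channel. By (10) and convexity, it makes both divergences at most $(1-\theta)s^*$. Thus
$$\inf_{W\in(0,1)^2}\max\big\{d(\bar x\|W(y)),\ d(\bar x'\|W(y'))\big\}<s^*.$$
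The left side is an infimum of continuous functions on the compact set $\mathcal R^2$. It is therefore upper semicontinuous and attains its maximum. Choose $s_2$ strictly between that maximum and $s^*$, and apply Lemma 2.

(d) The set $\mathcal S$ is invariant under $(x,y)\mapsto(1-x,1-y)$. So the convex objective in (1) is unchanged when $W(y)$ is replaced by $1-W(1-y)$. By averaging, it has a minimizer $W$ with $W(0)+W(1)=1$.

Suppose its value is at most $s^*$. The two reference rules then force $W(0)\ge W^*(0)$ and $W(1)\ge W^*(1)$. One of these inequalities is strict, because $W^*(0)+W^*(1)<1$. Hence $W(y_*)>W^*(y_*)>\bar x_*$, which gives $d(\bar x_*\|W(y_*))>s^*$. This is a contradiction. ∎

By Theorems 1 and 2, the optimal exponent per node has a positive limit exactly when $q<1/2$, that is, when
$$\alpha_1+\dots+\alpha_{K-1}+2\alpha_K<1 .$$
In this condition, Byzantine relays count like erasures and Byzantine leaves count like errors. In contrast, the single-bit analysis of [1] discards the leaves as soon as $2(\alpha_1+\dots+\alpha_K)\ge1$. Part (d) also shows that tests which send 1 for large likelihood ratios are not optimal among all one-bit rules.

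**Corollary 1.** *For $q<1/2$, in both limits, the ratio of the best exponent with identical thresholds to the best exponent with arbitrary thresholds tends to zero. This remains true if only pure attacks are allowed. In deep binary trees, the limit $(1-t)\Gamma_{\mathcal R}(0)$ is attained with one threshold per level, as in the model of [1].*

*Proof.* The attack in Lemma 1 is pure, while the lower bound in Theorem 1 holds for all attacks. This proves the first two claims.

In a deep binary tree, the fraction of a cluster that lies at level $K+1-j$ tends to $2^{-j}$. Let that level always send 1 if the $j$th binary digit of $\mu_1^*$ is 1, and let it use $(x_*,y_*)$ otherwise. The cluster compositions converge to $\mu^*$, so (4) and (7) apply. ∎

### D. An Illustrative Example

Take binary observations with $(P_{fa},P_d)=(0.2,0.8)$, the operating point used in Section III of [1]. Then $\mathcal R$ consists of two segments that meet at this point. By convexity, the maximum in (8) is attained there. From (9),
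$$\Gamma_{\mathcal R}(0)=\log\big(0.8+0.8/\sqrt2\big)\approx0.3117,\qquad\mu_1^*\approx0.4822 .$$

Let $K=2$, $a_2=100$ and $\alpha_2=0$. In each cluster, let 48 leaves always send 1 and let the other 52 send their observations. By (4), this composition has $G>0.31$. The table compares the worst-case exponents per branch, $D/N_1$.

| | $\alpha_1=0.4$ | $\alpha_1=0.9$ |
|---|---|---|
| Sum of single-bit KLDs in [1] | $\approx2.92$ | $0$ |
| Any common threshold, by Lemma 1 | $<0.92$ | $<0.11$ |
| Two thresholds, by (7) | $>17.9$ | $>2.4$ |

## V. Other Attack Models

### A. Arbitrary Relays and Secret Thresholds

So far, a relay treats all its bits alike. Suppose instead that it can treat them differently and knows the design. It can then replace bit $i$ by a $\mathrm{Ber}(x_i)$ bit, and the proof of Lemma 1 defeats every design. Keeping the rules secret removes this advantage in the limit.

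In a *secret design*, the rules are drawn at random, independently of the placement, the hypothesis and the observations. They are known to the FC but not to the attacker. Now $D$ denotes the KLD between the joint laws of the rules and the received bits.

Byzantine leaves act as before. Let $v_i$ be the bit of node $i$ before any relay alters it, and let $\mathcal B$ be the set of Byzantine relays. *Arbitrary relays* may replace the covered bits by any randomized function of the hypothesis, $\mathcal B$ and the whole vector $v$.

**Theorem 3.** *For secret designs with rules in $\mathcal A$ and arbitrary relays, the optimal value of $D/N$ tends to $(1-t)\Gamma_{\mathcal A}(q)$ in both limits.*

*Proof.* The attack in Lemma 2 does not depend on the design, and $D$ is the average of the KLDs given the rules. This proves the upper bound.

For the lower bound, let $q<1/2$ and draw the rules of the cluster nodes i.i.d. from the composition $\mu$ in the proof of Theorem 1. It suffices to prove (6). The bound on $\mathbb E_0T$ involves only uncovered clusters, so it follows from Lemma 3(b) as before.

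Now condition on $H_1$ and $\mathcal B$. The pairs $(r_i,v_i)$ are independent. Given $r_i=r$, the bit $v_i$ is $\mathrm{Ber}(V_i(y_r))$ for a channel $V_i$ that does not depend on $r$. Define
$$f_i(b)=\max_{z\in\{0,1\}}\mathbb E\big[e_{r_i}(z)\mid v_i=b\big].$$
The map that sends $b$ to a maximizing $z$ is a channel, and so is its composition with $V_i$. Lemma 3(a) therefore gives $\mathbb Ef_i(v_i)\le1$.

Given $v$, the received bits are independent of the rules. Hence, for every set $I$ of cluster nodes,
$$\mathbb E\prod_{i\in I}e_{r_i}(z_i)\le\mathbb E\prod_{i\in I}f_i(v_i)\le1 .$$
Expanding $\prod_{\mathcal C}(1+e^{L_{\mathcal C}})$ into $2^M$ such products gives $\mathbb E_1e^T\le2^M$. ∎

### B. Fixed Attack Configurations

Lemma 1 uses the rare event that a whole level is Byzantine. We now show that the conjecture fails even when this event is impossible.

Fix $N_1,\dots,N_J$. Suppose that there are exactly $B_k=\alpha_kN_k$ Byzantines at each level $k\le J$, without overlap, and none at deeper levels. A cluster consists of the $n$ proper descendants of a node at level $J$, and $n\to\infty$. Exactly $tM$ clusters are covered.

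Both error probabilities are now maximized over placements. The *exponent* of a sequence of tests with $P_F\to0$ is $\liminf(-N^{-1}\log P_M)$. The number of placements is fixed, so a uniformly random placement gives the same exponents.

**Theorem 4.** *In this model, with $0<t<1$:*

*(a) Two thresholds attain every exponent below $(1-t)D_{\max}$, uniformly over attacks. No design guarantees an exponent above $(1-t)D_{\max}$.*

*(b) Against identical thresholds there is a pure attack that, even when known to the FC, limits the exponent to*
$$\Big(1-t-\tfrac14\min(t,1-t)\Big)D_{\max}.$$

*Proof.* For any two placements $\mathcal B$ and $\mathcal B'$, data processing gives
$$(1-P_F)\log\frac1{P_M}\le D\big(Q_0^{\mathcal B}\|Q_1^{\mathcal B'}\big)+\log2 .\tag{12}$$

(a) For the converse, take $\mathcal B=\mathcal B'$ and $W\equiv1/2$ in (12). Only uncovered nodes contribute, each at most $D_{\max}$.

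For achievability, fix $(x,y)\in\mathcal R$ and $0<2\delta<y-x$. In each cluster, let $\lceil\sqrt n\rceil$ nodes always send 0, and let the rest use $(x,y)$. Decide $H_1$ if, in some cluster, all reference bits arrive as 0 and the frequency of ones among the other bits exceeds $x+2\delta$.

Under $H_0$, consider a cluster with channel $W$. If $W(0)>\delta$, its reference bits all arrive as 0 with probability at most $(1-\delta)^{\sqrt n}$. Otherwise $W(x)\le x+\delta$, and Hoeffding's inequality applies to the other bits. Thus $P_F\to0$ uniformly.

A miss requires a frequency of at most $x+2\delta$ in each of the $(1-t)M$ uncovered clusters. By the Chernoff bound, the exponent is at least $(1-t)\,d(x+2\delta\|y)$. This can be made arbitrarily close to $(1-t)D_{\max}$.

(b) Let $(x,y)$ be the common rule, and let all Byzantines use the constant channel $w=(x+y)/2$. We may assume $x<y$. We have
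$$d(x\|y)=\int_x^y\frac{p-x}{p(1-p)}\,dp,$$
and $p-w\le(p-x)/2$ on $[w,y]$. Hence $d(w\|y)\le\frac12[d(x\|y)-d(x\|w)]$. Convexity gives $d(x\|w)\le\frac12d(x\|y)$, so
$$d(x\|w)+d(w\|y)\le\tfrac34\,d(x\|y).$$

Build $\mathcal B$ by choosing the leftmost available nodes, level by level from the top. It covers the leftmost $tM$ clusters. Let $\mathcal B'$ be its mirror image, and put $u=\min(t,1-t)$. A fraction $u$ of the clusters is covered only by $\mathcal B$, a fraction $u$ only by $\mathcal B'$, and a fraction $1-t-u$ by neither. Each node outside the clusters contributes at most $D_{\max}$. Therefore
$$\frac1ND\big(Q_0^{\mathcal B}\|Q_1^{\mathcal B'}\big)\le\Big(1-t-u+\frac{3u}4\Big)D_{\max}+o(1),$$
and (12) completes the proof. ∎

## VI. Conclusion

Identical thresholds are not asymptotically optimal in tree networks with Byzantine relays. Under random placement, in the wide and deep limits, their exponent per node vanishes, while the optimal exponent tends to $(1-t)\Gamma_{\mathcal A}(q)$. Among LRTs, one informative threshold together with reference nodes attains this value.

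Two questions remain open. Our matching converse lets Byzantines choose between two channels at random, so the exact optimum against pure attacks alone may be larger. The exact exponent is also unknown for trees of bounded degree in which a constant fraction of the nodes near the leaves are Byzantine.

## Appendix: Proof of Lemma 3

(a) The map $W_\theta=(1-\theta)W_\mu+\theta W$ is a channel for $0\le\theta\le1$. The right derivative of $\sum_r\mu_rd(\bar x_r\|W_\theta(y_r))$ at $\theta=0$ equals
$$1-\sum_r\mu_r\big[W(y_r)\,e_r(1)+(1-W(y_r))\,e_r(0)\big].$$
This holds also when $\bar x_r\in\{0,1\}$, since an outcome of probability zero under $\mathrm{Ber}(\bar x_r)$ does not enter the divergence and has $e_r=0$. The derivative is nonnegative because $W_\mu$ is a minimizer.

(b) If $q=0$, then $V$ is the identity and equality holds. Let $0<q<1/2$, so that all $\bar x_r$ and $w_r$ lie in $(0,1)$. On the convex set of channels with $V(0)\le q$ and $V(1)\ge1-q$, define
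$$\Phi(V)=\sum_r\mu_r\,d\big(V(x_r)\|w_r\big).$$
The channel $\bar V(x)=\bar x$ belongs to this set, and $\Phi(\bar V)=G(\mu)$.

We claim that $\bar V$ minimizes $\Phi$. Given $V$, put
$$U(p)=q+(1-2q)\frac{p-V(0)}{V(1)-V(0)} .$$
The slope of $U$ lies in $(0,1]$. Hence $U(0)\ge q-V(0)\ge0$ and $U(1)\le(1-q)+(1-V(1))\le1$, so $U$ is a channel. Also $U(V(x))=\bar x$. Data processing and (3) give
$$\Phi(V)\ge\sum_r\mu_r\,d\big(\bar x_r\|U(W_\mu(y_r))\big)\ge G(\mu),$$
which proves the claim.

The derivative of $\Phi$ at $\bar V$ in the direction $V-\bar V$ is therefore nonnegative:
$$\sum_r\mu_r\big(V(x_r)-\bar x_r\big)\log\frac{e_r(1)}{e_r(0)}\ge0 .$$
The left side of (b) equals $G(\mu)$ plus this sum. ∎
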